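# MEMORY AND FRACTAL DIMENSION IN MARKOVIAN DECISION PROCESSES WITH NONLINEAR RECURSIVE REWARDS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper determines, for three classes of nonlinear recursive reward functions, how much memory a nearly optimal policy needs.

Furukawa and Iwamoto [1] obtained $(p,\varepsilon)$-optimal stationary policies from three properties of the reward: recursiveness, monotonicity and a Lipschitz condition. Their recursiveness says that the reward is computed backward along the path, and also that this computation commutes with conditional expectation. In their six examples it commutes because each step is affine in the continuation value. We keep the backward computation and the other two properties, and let the steps be curved. Each transition produces an outcome from a finite set, and the outcomes $x_1,x_2,\dots$ are rewarded by

$$g=U(G_{x_1}(G_{x_2}(\cdots))),$$

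where the $G_c$ are smooth increasing contractions of an interval, their fixed points are not all equal, and $U$ is a smooth increasing utility.

Let $N(\varepsilon)$ be the least number of memory states that suffices for $(p,\varepsilon)$-optimality in every decision problem with this reward. Let $N^*(\varepsilon)$ be the corresponding number when the memory must be a single automaton that reads the outcomes and serves all problems. Let $\delta$ be the root of Bowen's equation for the maps $G_c$. When their images do not overlap, $\delta$ is the Hausdorff dimension of the set of possible rewards. We prove the following.

**(a)** Suppose that infinite pasts with different last outcomes always induce different risk aversion (Assumption (I) below). Then, up to constant factors,

$$N(\varepsilon)\asymp\varepsilon^{-\delta/(2+\delta)},\qquad N^*(\varepsilon)\asymp\varepsilon^{-\delta/2}.$$

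For example, maximizing the expectation of a continued fraction with digits 1 and 2 takes $\varepsilon^{-0.2098\ldots}$ memory states. A power law also appears after an arbitrarily small bending of an ordinary discounted reward.

**(b)** The same exponents hold, up to factors $\varepsilon^{o(1)}$, whenever $U$ is linear and the $G_c$ are linear fractional maps with disjoint images and no common fixed point on the projective line.

**(c)** For the utility of a discounted sum, the exponent of $N$ is $\delta/(3+\delta)$ if $\delta\le1$ and $\delta/(2+2\delta)$ if $\delta\ge1$. The upper bound always holds. The lower bound assumes separated partial sums and a risk aversion with nonzero derivative at some attainable sum.

The exponent in (a) has a simple reading. About $\ell^{-\delta}$ histories discount the future by $\ell$, and neighboring ones differ by $\ell$ in risk aversion. Confusing two neighbors therefore costs $\ell^2$ when a gamble separates them. But one problem can expose each of these confusions only with probability about $\ell^\delta$. We show that no problem, however many decision stages it has, forces a loss of larger order than $\ell^{2+\delta}$.

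The closest earlier result is qualitative. Kozachinskiy [3] proved that a continuous reward having optimal stationary policies in all finite Markovian decision processes must be an affine recursion. Optimality can be restored by enlarging the state, as in Kreps [4] and Bäuerle and Rieder [5]; Haskell [6] studies the coarsest exact enlargement. Bertrand et al. [7] construct finite automata for piecewise constant utilities of discounted sums. A gap between general memory and memory that reads only outcomes is known for Muller games [8]. We know of no earlier matching bounds on the memory needed for the rewards in (a)–(c).

Several tools are borrowed. Rounding a point together with a slope is Dudley's device for approximating convex bodies [9]. The lower bound uses the elicitation scheme of Becker, DeGroot and Marschak [10]. Assumption (I) is a pointwise separation condition for the dual system studied by Bárány, Kolossváry and Troscheit [11]. Result (b) uses a theorem of Hochman and Solomyak [13].

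Sections 2 and 3 fix the notation and the decision problem. Section 4 gives the assumptions, the examples and a lemma common to the three classes. Section 5 constructs the policies. Section 6 proves the lower bounds and the main theorems.

## 2. Definitions and notation.

Let $C$ be a finite set and $J$ a compact interval. Throughout the paper:

- each $G_c:J\to J$, $c\in C$, is of class $C^3$, with $0<G_c'\le K<1$;
- two letters, called 1 and 2, have fixed points $p_1<p_2$;
- $U:J\to\mathbb R$ is of class $C^4$, with $U'>0$.

For a word $w=c_1\cdots c_n$ put

$$G_w=G_{c_1}\circ\cdots\circ G_{c_n},\qquad F_w=U\circ G_w,\qquad\lambda_w=\max G_w'.$$

For $x\in C^{\mathbb N}$ put $Y(x)=\lim_nG_{x_1\cdots x_n}(p_1)$ and $g(x)=U(Y(x))$. Thus $g(wx)=F_w(Y(x))$. The range of $Y$ is denoted by $\Lambda$. We shall use three of its points,

$$y_0=Y(111\cdots)=p_1\ <\ y_1=Y(11222\cdots)\ <\ y_2=Y(1222\cdots).$$

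The letters $b,B$ denote positive constants that may change from line to line. These, and the constants in $O(\cdot)$ and $\asymp$, depend only on the reward function. The norm $\|\cdot\|$ of a function is its supremum norm on $J$.

Write $R[f]=f''/f'$, which is the Arrow–Pratt risk aversion up to sign. It satisfies

$$R[f\circ h]=(R[f]\circ h)\,h'+R[h].\tag{2.1}$$

Taking $h=G_c$ and using induction, we see that $R[G_w]$, $R[F_w]$ and their first derivatives are bounded uniformly in $w$. Hence, on $J$,

$$G_w'\asymp F_w'\asymp\lambda_w,\qquad F_w'''=O(\lambda_w),\qquad b\lambda_u\lambda_v\le\lambda_{uv}\le\lambda_u\lambda_v.\tag{2.2}$$

The preferences of a controller who has seen $w$ are described by

$$\psi_w(y)=\frac{F_w(y)-F_w(y_0)}{F_w'(y_0)},$$

and $\psi_w'\asymp1$.

Let $\delta>0$ be the root of

$$\lim_n\frac1n\log\sum_{|w|=n}\lambda_w^\delta=0,$$

and put $\sigma=\max(1,\delta)$. We use two standard facts [12]. There is a stationary law on $C^{\mathbb Z}$, the Gibbs measure, under which each word $w$ has probability $\asymp\lambda_w^\delta$. If the intervals $G_c(J)$ have disjoint interiors, then $\delta=\dim_H\Lambda$.

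For $0<\ell<1$, let $\Gamma_\ell$ consist of the words with $\lambda_w\le\ell$ that have no proper prefix with this property. Define $\Gamma_\ell'$ in the same way with suffixes. The words in both sets have $\lambda_w\asymp\ell$, so the Gibbs measure gives

$$|\Gamma_\ell|\asymp|\Gamma_\ell'|\asymp\ell^{-\delta}.\tag{2.3}$$

The words with $\lambda_w>\ell$ are the inner vertices of a full $|C|$-ary tree with leaves $\Gamma_\ell$. Their number is therefore $O(\ell^{-\delta})$.

## 3. Decision problem definitions.

A *problem* consists of Borel sets $S$ and $A$ of states and actions, a transition law $q(\cdot|s,a)$, and a Borel outcome function $x(s,a,s')\in C$. The return $I(\pi)(s)$ of a policy is the expectation of $g$ on the sequence of outcomes, starting from $s$. As in [1], for a probability $p$ on $S$, a policy $\pi^*$ is *$(p,\varepsilon)$-optimal* if $p\{I(\pi^*)\ge I(\pi)-\varepsilon\}=1$ for every $\pi$.

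A policy *with $n$ memory states* carries a variable with $n$ possible values. It chooses the action from the current state and the memory. It updates the memory from the old memory and the transition $(s,a,s')$. Both rules may be randomized, but neither depends on the stage number.

DEFINITION 3.1. $N(\varepsilon)$ is the least $n$ such that, for every problem and every $p$, some policy with $n$ memory states is $(p,\varepsilon)$-optimal. $N^*(\varepsilon)$ is the least number of states of a deterministic automaton with input alphabet $C$ such that, for every problem and every $p$, some policy using this automaton as its memory is $(p,\varepsilon)$-optimal.

Adjoin to the state the word $w$ of past outcomes. Give the next outcome $c$ the bounded reward

$$K^{-|w|}\bigl(F_{wc}(y_0)-F_w(y_0)\bigr),$$

and discount by $K$. The total return from $(s,w)$ is $K^{-|w|}(F_w(Y)-F_w(y_0))$, where $Y$ is computed from the future outcomes. By Blackwell [2, Theorems 6 and 7], this discounted problem has $(p,\varepsilon)$-optimal stationary policies. If $A$ is finite, it has an optimal stationary policy.

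LEMMA 3.1. *To bound $N(3\varepsilon)$ or $N^*(3\varepsilon)$ from above, it suffices to construct, for problems with finite $A$, nonrandomized policies that are $\varepsilon$-optimal from every state.*

PROOF. Take a $(p,\varepsilon)$-optimal stationary policy $f(s,w)$ in the enlarged problem. Form a new problem whose actions are the words $u$ of length less than $n$, where action $u$ at $s$ means $f(s,u)$. In the new problem one can follow $f$ for $n$ stages. For large $n$, its optimal return is therefore at least the return of $f$ minus $\varepsilon$. A nonrandomized $\varepsilon$-optimal policy of the new problem gives a $(p,3\varepsilon)$-optimal policy of the old one, with the same memory. ∎

Suppose now that $A$ is finite, and fix an optimal stationary policy $f(s,w)$. Let $\nu_{s,w}$ be the law of $Y$ when $f$ is started at $(s,w)$, and write $\nu h$ for $\int h\,d\nu$. Each law $\nu_{s,w'}$ can be attained from $s$, so

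$$\nu_{s,w}\psi_w\ge\nu_{s,w'}\psi_w\qquad\text{for all words }w,w'.\tag{3.1}$$

Conditioning on the first transition gives, for bounded Borel $h$,

$$\nu_{s,w}h=\int\nu_{s',wc}(h\circ G_c)\,dq(s'|s,f(s,w)),\qquad c=x(s,f(s,w),s').\tag{3.2}$$

## 4. Three classes of reward functions.

For a left-infinite sequence $\xi=\cdots c_2c_1$, put $R_\xi=\lim_nR[G_{c_n\cdots c_1}]$. By (2.1) the limit is uniform, and $\|R_\xi-R[F_u]\|=O(\lambda_u)$ whenever $\xi$ ends with $u$.

ASSUMPTION (I). $R_\xi(y)\ne R_{\xi'}(y)$ whenever $y\in\Lambda$ and $\xi,\xi'$ end in different letters.

ASSUMPTION (II). $U$ is linear and every $G_c$ is linear fractional.

ASSUMPTION (III). $G_c(y)=r_c+\beta y$, with a common discount factor $\beta$.

Put $j=0$ under (I) or (II), and $j=1$ under (III).

EXAMPLE 1. (Continued fraction process) Let $D$ be a finite set of at least two positive integers, $C=D^2$, $J=[0,1]$ and

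$$G_{(m,n)}(y)=\frac1{m+1/(n+y)}.$$

Then $Y$ is the continued fraction formed from the digits. The usual formula for convergents gives $R_\xi(y)=-2t/(1+ty)$, where $t$ is the infinite continued fraction obtained by reading the digits of $\xi$ backward. Different sequences give different $t$, so (I) holds. For $D=\{1,2\}$ one has $\delta=0.5312805\ldots$ [14].

EXAMPLE 2. (Bent additive process) Let $J=[0,1]$, $0<\beta<1/2$, $U(y)=y$, and

$$G_1(y)=\beta y-ty(1-y),\qquad G_2(y)=1-\beta+\beta y+ty(1-y).$$

For $t=0$ this is an ordinary discounted reward, and $N(\varepsilon)=1$. For small $t>0$ take $K=\beta+t$. If $\xi$ ends in $c$, then (2.1) gives

$$\|R_\xi-R[G_c]\|\le\frac K{1-K}\cdot\frac{2t}{\beta-t},\qquad\text{while}\qquad R[G_1]-R[G_2]\ge\frac{4t}{\beta+t}.$$

Since $\beta<1/2$, Assumption (I) holds for all sufficiently small $t>0$.

EXAMPLE 3. (Utility of a discounted sum) Under (III), $g=U(\sum_n\beta^{n-1}r_{x_n})$ and $\delta=\log|C|/\log(1/\beta)$.

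Call two words *comparable* if $j=0$, or if $j=1$ and they have the same length. The next lemma says that the functions $\psi_w$ of comparable words lie, to second order, on a curve.

LEMMA 4.1. *Under any one of* (I), (II), (III) *there are uniformly bounded numbers $\theta_w$ and functions $\chi_w$ with the following properties. For comparable $w,w'$ write*

$$d=|\theta_{w'}-\theta_w|+\max(\lambda_w,\lambda_{w'})^\sigma.$$

(a) *We have $\|\chi_{w'}-\chi_w\|\le Bd$ and*

$$\|\psi_{w'}-\psi_w-\lambda_w^j(\theta_{w'}-\theta_w)\chi_w\|\le B\lambda_w^jd^2.$$

(b) *For every word $u$, $|\theta_{w'u}-\theta_{wu}|\le Bd$.*

(c) *For $0<\rho<1$, the numbers $\theta_w$ with $\lambda_w^\sigma\le\rho$ meet $O(\rho^{-\delta/\sigma})$ of the intervals $[i\rho,(i+1)\rho)$, $i\in\mathbb Z$.*

*Moreover,* (I) *implies $\delta\le1$.*

PROOF. Under (I) or (II), put

$$\theta_w=\tfrac12R[F_w](y_0),\qquad\chi_w=\psi_w^2.$$

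If $w=uv$, $w'=u'v$ and $z=G_v(y_0)$, then (2.1) gives

$$\theta_{w'}-\theta_w=\tfrac12\bigl(R[F_{u'}](z)-R[F_u](z)\bigr)G_v'(y_0)=O(\lambda_v).\tag{4.1}$$

*Parts (a) and (b) under (I).* By compactness there is $n_0$ such that $|R[F_u]-R[F_{u'}]|\ge b$ on $\Lambda$ whenever $u,u'$ have length at least $n_0$ and end in different letters. For such $u,u'$, (4.1) gives $|\theta_{w'}-\theta_w|\ge b\lambda_v$.

Fix a word $u_0$ of length $n_0$. The longest common suffix of two different words of $\Gamma_\ell'$ is a proper suffix of each, so it has $\lambda>\ell$. Hence

$$\text{the numbers }\theta_{u_0v},\ v\in\Gamma_\ell',\text{ are at mutual distance at least }b\ell.\tag{4.2}$$

They are bounded, so (2.3) yields $\delta\le1$, that is, $\sigma=1$.

Now take any $w=uv$ and $w'=u'v$, with $v$ their longest common suffix. If $u$ and $u'$ both have length at least $n_0$, then $\lambda_v\le B|\theta_{w'}-\theta_w|$. Otherwise $\lambda_v\le B\max(\lambda_w,\lambda_{w'})$ by (2.2). In both cases $\lambda_v\le Bd$.

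Put $\phi=(G_v-z)/G_v'(y_0)$. Taylor's formula for $F_u$ at $z$, with (2.2), gives

$$\psi_w=\phi+\tfrac12R[F_u](z)\,G_v'(y_0)\,\phi^2+O(\lambda_v^2),$$

and the same formula holds for $w'$ and $u'$. Subtracting and using (4.1),

$$\psi_{w'}-\psi_w=(\theta_{w'}-\theta_w)\phi^2+O(\lambda_v^2).$$

Both $\chi_w$ and $\chi_{w'}$ equal $\phi^2+O(\lambda_v)$, so (a) follows. Appending a word to $w$ and $w'$ only lengthens the common suffix, so (b) follows from (4.1).

*Parts (a) and (b) under (II).* Here

$$\psi_w(y)=\frac{y-y_0}{1-\theta_w(y-y_0)},\qquad R[F_w](y)=\frac{2\theta_w}{1-\theta_w(y-y_0)}.\tag{4.3}$$

The denominator is $\asymp1$ because $\psi_w'\asymp1$. The identity

$$\psi_{w'}-\psi_w=(\theta_{w'}-\theta_w)\psi_w\psi_{w'}$$

gives (a). Also $\|R[F_{w'}]-R[F_w]\|\le B|\theta_{w'}-\theta_w|$, and (2.1) gives (b).

*Parts (a) and (b) under (III).* Put $\theta_w=G_w(y_0)$ and $\alpha=R[U]$. For words of length $n$, let $\lambda=\beta^n$. Then $\psi_w=\Psi(\theta_w,\cdot)$, where

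$$\Psi(\theta,y)=\int_{y_0}^y\exp\Bigl(\lambda\int_{y_0}^z\alpha(\theta+\lambda(t-y_0))\,dt\Bigr)dz.$$

This is defined for all $\theta$ between $\theta_w$ and $\theta_{w'}$, and its first two $\theta$-derivatives are $O(\lambda)$. So (a) holds with $\chi_w=\lambda^{-1}\partial_\theta\Psi(\theta_w,\cdot)$. Part (b) holds because $\theta_{w'u}-\theta_{wu}=\theta_{w'}-\theta_w$. We record for later use that

$$\psi_w(y)=y-y_0+O(\lambda),\qquad\chi_w(y)=\tfrac12\alpha'(\theta_w)(y-y_0)^2+O(\lambda).\tag{4.4}$$

*Part (c).* If $\delta\ge1$, this follows from the boundedness of $\theta_w$. If $\delta<1$, then $\theta_w=\theta_v+O(\rho)$, where $v$ is the suffix of $w$ in $\Gamma_\rho'$ under (I) or (II), and the prefix of $w$ in $\Gamma_\rho$ under (III). Apply (2.3). ∎

## 5. Policies with finite memory.

The policy below remembers the outcomes exactly until the future is discounted by $\ell$. After that, it repeatedly replaces the remembered word by a representative. The representative has nearly the same $\theta$, and its optimal continuation has nearly the same slope along the curve of Lemma 4.1.

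THEOREM 5.1. *Under any one of* (I), (II), (III), *as $\varepsilon\to0$,*

$$N(\varepsilon)=O\bigl(\varepsilon^{-\delta/(1+j+\sigma+\delta)}\bigr),\qquad N^*(\varepsilon)=O\bigl(\varepsilon^{-\delta/(1+j+\sigma)}\bigr).$$

*These bounds are attained by nonrandomized policies.*

PROOF. By Lemma 3.1 we may suppose that $A$ is finite. Fix a small $\ell$ and put

$$\rho_k=\ell^\sigma K^{-k/4},\qquad\kappa_k=\rho_k^{\delta/\sigma}.$$

Let $k_*$ be the first $k$ with $\rho_k\ge1$. For $k<k_*$ we have $\ell^\sigma\le\rho_k\le\kappa_k<1$.

Let $W_k$ be the finite set of words obtained by appending $k$ letters to a word of $\Gamma_\ell$. Any two words of $W_k$ are comparable, and each has $\lambda_w\le\ell K^k$.

*Step 1: the cells.* Fix a state $s$ and $k<k_*$. For $w\in W_k$ define the slope

$$\zeta(w)=\nu_{s,w}\chi_w.$$

Take $w,w'\in W_k$ with $\theta_{w'}-\theta_w\ge\rho_k$, and put $\mu=\nu_{s,w'}-\nu_{s,w}$. By (3.1), $\mu\psi_w\le0\le\mu\psi_{w'}$. Lemma 4.1(a) then gives

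$$(\theta_{w'}-\theta_w)\,\mu\chi_w\ge-Bd^2,\qquad\mu\chi_w=\zeta(w')-\zeta(w)+O(d).$$

Here $d\le2(\theta_{w'}-\theta_w)$. So there is a constant $B_0$ such that the bounded function $\eta(w)=\zeta(w)+B_0\theta_w$ satisfies

$$\theta_{w'}-\theta_w\ge\rho_k\quad\Longrightarrow\quad\eta(w')\ge\eta(w).\tag{5.1}$$

Define the *cell* of $w$ to be the pair

$$\bigl(\lfloor\theta_w/\rho_k\rfloor,\ \lfloor\eta(w)/\kappa_k\rfloor\bigr).$$

By (5.1), the occupied cells with even first coordinate form a chain in the product order of $\mathbb Z^2$. So do those with odd first coordinate. The size of a chain is at most the number of first coordinates it uses plus the number of second coordinates it uses. By Lemma 4.1(c), there are therefore only $O(1/\kappa_k)$ occupied cells, uniformly in $s$.

Let $\hat w$ be the lexicographically first word of $W_k$ in the cell of $w$. It depends measurably on $s$, and

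$$|\theta_w-\theta_{\hat w}|\le\rho_k,\qquad|\zeta(w)-\zeta(\hat w)|\le B\kappa_k.\tag{5.2}$$

*Step 2: the policy.* The controller holds a word $w$, initially empty. At state $s$ it takes the action $f(s,w)$ and appends the outcome to $w$. If the resulting word lies in $W_k$ with $k<k_*$, the controller replaces it by its representative at the new state. Once the word reaches $W_{k_*}$, the controller takes a fixed action forever.

While $\lambda_w>\ell$, the memory stores $w$ itself. Afterwards it stores $k$ and the position of $\hat w$ in the list of representatives at the current state. This list is determined by $s$ and $k$, so the word can be recovered. The number of memory states is

$$O(\ell^{-\delta})+\sum_{k<k_*}O(1/\kappa_k)+1=O(\ell^{-\delta}).$$

*Step 3: the drift of the remembered word.* Let $w_k^*\in W_k$ be the true word of outcomes. Let $w_k$ and $\hat w_k$ be the held word before and after the replacement at that time. Then $w_0=w_0^*$.

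Fix $k$, and let $u_i$ be the word of outcomes observed between steps $i$ and $k$. Then $\hat w_iu_i=w_{i+1}u_{i+1}$ for $i<k$. Lemma 4.1(b) and (5.2) give

$$|\theta_{w_k^*}-\theta_{\hat w_k}|\le\sum_{i=0}^k|\theta_{w_iu_i}-\theta_{\hat w_iu_i}|\le B\sum_{i=0}^k\rho_i\le B\rho_k.\tag{5.3}$$

*Step 4: the loss.* At any time let $s$ be the state, $w$ the held word and $w^*$ the true word. Put

$$Z=\nu_{s,w}F_{w^*}.$$

Initially $Z$ is the optimal return. By (3.2), its expectation is unchanged when a transition is made and the outcome is appended to both words. The replacement at step $k$ lowers $Z$ by $\mu F_{w_k^*}$, where $\mu=\nu_{s,w_k}-\nu_{s,\hat w_k}$.

By (3.1), $\mu\psi_{\hat w_k}\le0$. By (5.2) and Lemma 4.1(a), $|\mu\chi_{\hat w_k}|\le B\kappa_k$. Using Lemma 4.1(a) again, with (5.3), we obtain

$$\mu\psi_{w_k^*}\le\mu(\psi_{w_k^*}-\psi_{\hat w_k})\le B\ell^j(\rho_k\kappa_k+\rho_k^2)\le B\ell^j\rho_k\kappa_k.$$

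Since $\mu$ has total mass zero,

$$\mu F_{w_k^*}=F_{w_k^*}'(y_0)\,\mu\psi_{w_k^*}\le B\ell^{1+j}K^k\rho_k\kappa_k\le B\ell^{1+j+\sigma+\delta}K^{k/2}.$$

The set $W_{k_*}$ is reached in bounded time. At that time $Z$ differs from the final reward by at most $B\ell K^{k_*}\le B\ell^{1+4\sigma}$, whatever happens later. Since $j\le\sigma$ and $\delta\le\sigma$, the total loss from every initial state is $O(\ell^{1+j+\sigma+\delta})$. Choosing $\ell$ to make this at most $\varepsilon/3$ proves the bound on $N$.

*Step 5: the automaton.* Use only the first coordinate to define the cells. The representatives then depend neither on the state nor on the problem. The memory is thus a fixed automaton reading the outcomes, again with $O(\ell^{-\delta})$ states.

Steps 3 and 4 remain valid, with $|\mu\chi_{\hat w_k}|\le B$ in place of $|\mu\chi_{\hat w_k}|\le B\kappa_k$. The loss becomes $O(\ell^{1+j+\sigma})$, which proves the bound on $N^*$. ∎

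## 6. Lower bounds and exact orders.

With $\theta_w,\chi_w$ as in the proof of Lemma 4.1, put

$$D_w=\chi_w(y_1)\psi_w(y_2)-\chi_w(y_2)\psi_w(y_1).$$

Under (I) or (II),

$$|D_w|=\psi_w(y_1)\psi_w(y_2)\bigl(\psi_w(y_2)-\psi_w(y_1)\bigr)\asymp1.$$

Under (III), (4.4) shows that $|D_w|\ge b|\alpha'(\theta_w)|-B\lambda_w$.

LEMMA 6.1. *Assume one of* (I), (II), (III), *and fix $b_0>0$. Let $\ell$ be small. Suppose that $P$ comparable words satisfy $b_0\ell\le\lambda_w\le\ell$ and $|D_w|\ge b_0$, and that their numbers $\theta_w$ are at mutual distance at least $b_0\ell^\sigma$. Then*

$$N(b\,\ell^{1+j+\sigma}/P)\ge bP,\qquad N^*(b\,\ell^{1+j+\sigma})\ge bP,$$

*where $b$ may depend on $b_0$. Finite problems with two actions already force these bounds.*

PROOF. Put $\tau_w=\psi_w(y_1)/\psi_w(y_2)\in(0,1)$. After the word $w$, the controller is indifferent between the sure continuation value $y_1$ and the gamble giving $y_2$ with probability $\tau_w$ and $y_0$ otherwise.

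For two of the given words we have $d\le B|\theta_{w'}-\theta_w|$. Lemma 4.1(a) therefore gives

$$\tau_{w'}-\tau_w=\frac{\lambda_w^j(\theta_{w'}-\theta_w)\bigl(D_w+O(|\theta_{w'}-\theta_w|)\bigr)}{\psi_w(y_2)\,\psi_{w'}(y_2)}.$$

By the pigeonhole principle, $Q\ge bP$ of the words have their $\theta_w$ in one interval so short that the error term is at most $b_0/2$. We may suppose $Q\ge2$, since otherwise the claim is trivial for small $b$. Number these words $w_1,\dots,w_Q$ so that

$$\tau_{w_{i+1}}-\tau_{w_i}\ge h=b\ell^{j+\sigma}.$$

Let $t_l$ be the midpoint of $\tau_{w_l}$ and $\tau_{w_{l+1}}$, for $1\le l<Q$.

Consider the following problem, with $p$ concentrated at its initial state.

1. Chance chooses $i$ uniformly. The system passes through a chain of states, producing the outcomes $w_i$, and arrives at a state $o$ common to all $i$.
2. From $o$, chance chooses $l$ uniformly and moves to a state labelled $l$, producing the outcome 1.
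3. At this state the controller makes its only effective decision. The safe action produces $1222\cdots$. The risky action produces $222\cdots$ with probability $t_l$ and $111\cdots$ otherwise.

Counted from $o$, the three continuations have the values $y_1$, $y_2$ and $y_0$. The advantage of the safe action is therefore

$$F_{w_i}'(y_0)\,\psi_{w_i}(y_2)\,(\tau_{w_i}-t_l).$$

So the safe action is correct exactly when $i>l$, and a wrong choice costs at least $b\ell h$.

Take a policy with at most $Q/2$ memory states. Let $a_m(l)$ be its probability of choosing the safe action, given $l$ and given that the memory at $o$ is $m$. This probability does not depend on $i$. Put

$$e(i,m)=\sum_{l=1}^{Q-1}\bigl|a_m(l)-\mathbf 1_{\{i>l\}}\bigr|.$$

The triangle inequality gives $e(i,m)+e(i',m)\ge|i-i'|$. So each $m$ has $e(i,m)<1/2$ for at most one $i$. For at least half of the indices $i$, then, $e(i,m)\ge1/2$ for every $m$. The probability of a wrong choice is at least $1/(4Q)$, and the loss is at least $b\ell h/P$. This proves the first bound.

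An automaton with fewer than $Q$ states is in the same state after two of the words, say $w_i$ and $w_{i'}$ with $i<i'$. Use the same construction with only these two words and the single gamble $t_i$. Every policy based on the automaton chooses wrongly with probability $1/2$, and loses at least $b\ell h$. ∎

THEOREM 6.1. *Under Assumption* (I), *as $\varepsilon\to0$,*

$$N(\varepsilon)\asymp\varepsilon^{-\delta/(2+\delta)},\qquad N^*(\varepsilon)\asymp\varepsilon^{-\delta/2}.$$

PROOF. Here $j=0$ and $\sigma=1$, so Theorem 5.1 gives the upper bounds. For the lower bounds, apply Lemma 6.1 to the $P\asymp\ell^{-\delta}$ words in (4.2). ∎

In Example 1 with digits 1 and 2, the two exponents are $0.2098\ldots$ and $0.2656\ldots$. In Example 2, $\delta$ tends to $\log2/\log(1/\beta)$ as $t\downarrow0$. The exponent therefore stays bounded away from zero, although one memory state suffices at $t=0$.

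For linear fractional maps, Assumption (I) can be replaced by a condition on the images. We use the following result.

LEMMA 6.2 (Hochman and Solomyak [13, Theorem 1.1]). *Let $\mu$ be a finitely supported probability on $SL_2(\mathbb R)$. Suppose that its support generates an unbounded group preserving no nonempty finite subset of the projective line. Suppose also that, for some $b>0$ and all $k$, distinct products of $k$ matrices of the support are at distance at least $b^k$. Then the unique stationary measure on the projective line has dimension $\min\{1,H/(2\gamma)\}$, where $H$ is the random walk entropy and $\gamma$ is the top Lyapunov exponent.*

THEOREM 6.2. *Let Assumption* (II) *hold. Suppose that the intervals $G_c(J)$ are pairwise disjoint and that the $G_c$ have no common fixed point in $\mathbb R\cup\{\infty\}$. Then $\delta=\dim_H\Lambda$, and*

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\frac\delta{2+\delta},\qquad\lim_{\varepsilon\to0}\frac{\log N^*(\varepsilon)}{\log(1/\varepsilon)}=\frac\delta2.$$

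PROOF. Disjointness gives $\delta=\dim_H\Lambda\le1$, so Theorem 5.1 gives the upper bounds. Let $\Theta$ be the compact set of all numbers $\tfrac12R_\xi(y_0)$. We first show that $\dim_H\Theta\ge\delta$.

By (4.3), the pole of $G_w$ is $y_0+1/\theta_w$. The pole of $G_{wc}$ is its image under $G_c^{-1}$. Hence the compact subset

$$\Xi=\{y_0+1/\theta:\theta\in\Theta\}$$

of the projective line is mapped into itself by every $G_c^{-1}$.

Represent the $G_c$ by matrices in $SL_2(\mathbb R)$, and $G_w$ by their product. The denominator of $G_w(y)$ then has absolute value $G_w'(y)^{-1/2}\ge1$. It follows from (2.2) that the matrix and its inverse have squared norm $\asymp1/\lambda_w$.

By disjointness, different words of length $k$ take values at $y_0$ that differ by at least $b^k$. After decreasing $b$, their matrices also differ by at least $b^k$, and so do the inverse matrices.

Fix $n$, and let $\mu$ give the inverse matrix of each word of length $n$ the Gibbs probability of that word. Each $G_c$ is hyperbolic, so the generated group is unbounded. A finite invariant set would consist of fixed points of every $G_c^n$, hence of every $G_c$, which is excluded. Thus Lemma 6.2 applies.

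Let $L_n$ be the mean of $-\log\lambda_w$ over words of length $n$, under the Gibbs measure. Different sequences of $k$ such words give different products. So the form of the Gibbs probabilities and (2.2) yield

$$H=\delta L_n+O(1),\qquad2\gamma=L_n+O(1).$$

The compact invariant set $\Xi$ carries a stationary measure, which must be the unique one. Since $L_n\to\infty$, we obtain $\dim_H\Theta=\dim_H\Xi\ge\delta$.

Every point of $\Theta$ is within $O(\ell)$ of $\theta_v$ for some $v\in\Gamma_\ell'$. Fix $0<\delta'<\delta$. For all small $\ell$, the dimension bound provides $\lceil\ell^{-\delta'}\rceil$ words of $\Gamma_\ell'$ whose numbers $\theta_v$ are at mutual distance at least $\ell$. Lemma 6.1 gives the lower exponents $\delta'/(2+\delta')$ and $\delta'/2$. Let $\delta'\uparrow\delta$. ∎

THEOREM 6.3. *Let Assumption* (III) *hold, and suppose that $(U''/U')'$ is nonzero at some point of $\Lambda$. Suppose also that different words $w,w'$ of length $n$ satisfy*

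$$\Bigl|\sum_{i=1}^n\beta^{i-1}(r_{w_i}-r_{w_i'})\Bigr|\ge b\,\min(\beta,1/|C|)^n,\tag{6.1}$$

*where $w_i,w_i'$ are their letters. Then, with $\delta=\log|C|/\log(1/\beta)$ and $\sigma=\max(1,\delta)$,*

$$N(\varepsilon)\asymp\varepsilon^{-\delta/(2+\sigma+\delta)},\qquad N^*(\varepsilon)\asymp\varepsilon^{-\delta/(2+\sigma)}.$$

PROOF. The upper bounds are Theorem 5.1 with $j=1$. Choose a word $u_0$ such that $|\alpha'|\ge b$ on $G_{u_0}(J)$. For small $\ell$, take the $P\asymp\ell^{-\delta}$ words of $\Gamma_\ell$ that begin with $u_0$. They have the same length and satisfy $|D_w|\ge b$. By (6.1), their numbers $\theta_w$ are at mutual distance at least $b\ell^\sigma$. Apply Lemma 6.1. ∎

For stage rewards 0 and 1, condition (6.1) holds for every $\beta\le1/2$. It also holds for $\beta=2^{-1/k}$, $k=1,2,\dots$, by the following argument of Garsia [15]. The difference in (6.1), multiplied by $\beta^{-n}$, is an algebraic integer of $\mathbb Q(2^{1/k})$. It is nonzero, because $X^k-2$ divides no nonzero polynomial with coefficients in $\{0,\pm1\}$. Its conjugates are $O(2^{n/k})$, and its norm has absolute value at least 1. The difference is therefore at least $b2^{-n}$ in absolute value.

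For instance, with these stage rewards and $U(y)=\log(1+y)$,

$$N(\varepsilon)\asymp\varepsilon^{-k/(2k+2)}\qquad\text{when }\beta=2^{-1/k}.$$

We have not determined the exponent for general smooth recursions that satisfy none of the three assumptions. Under (II) or (III) without the extra hypotheses of Theorems 6.2 and 6.3, we claim only the upper bounds of Theorem 5.1, except where (I) also holds.
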